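\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TP}[1]{\mathrm{TP}_{#1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cP}{\mathcal{P}}
\setlist[enumerate]{label=\rm(\roman*)}

\title{On total positivity of order two and Bernoulli stopping problems with dependent trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player watches Bernoulli trials with a known joint law and may stop at one success, for a nonnegative reward determined by its epoch. For independent trials with finitely many successes, Derbazi proved that the myopic rule is optimal for every bounded quasi-unimodal reward. We determine all joint laws with finitely many successes for which this conclusion holds, ties being resolved by continuing. The condition is that erasing the latest of two or more successes never lowers the conditional probability of a new one. Equivalently, the survival kernel of the waiting time is totally positive of order two along successive histories. A second necessary and sufficient condition covers rewards determined by the rank of the chosen success from the end. Strongly Rayleigh trials with finitely many successes, including determinantal ones with Hermitian kernel, satisfy both conditions. For these trials and every unimodal reward of the rank, we prove sharp binomial and Poisson lower bounds on the value, provided successes are not too scarce.
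\end{abstract}

\section{Introduction}

Let $X=(X_k)_{k\ge1}$ be a sequence of $\{0,1\}$-valued trials, revealed one at a time to a player who knows their joint law. When $X_k=1$, the player may end the game and receive $f_k\ge0$. A player who never stops receives $f_\infty=0$. The trials may be dependent in any way. We write $N=\sum_kX_k$ for the number of successes, and regard a finite sequence of trials as followed by failures.

Let $g_k$ be the conditional expected reward, given $X_1,\dots,X_k$, for stopping at the first success after $k$. The \emph{myopic rule} comes in two versions, which differ only at ties:
\begin{equation}\label{eq.myopic}
\tau=\min\{k:X_k=1,\ f_k>g_k\},\qquad \bar\tau=\min\{k:X_k=1,\ f_k\ge g_k\},
\end{equation}
where $\min\varnothing=\infty$.

Ferguson, Hardwick and Tamaki \cite{FHT} showed that a unimodal reward makes the myopic rule optimal in finite-horizon problems of choosing a relatively best object. Derbazi \cite{D} proved this for bounded quasi-unimodal rewards and independent trials whose success probabilities $p_k\in(0,1)$ are summable. His proof uses total positivity of order three to pass unimodality from $f$ to $g$.

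The results on dependent trials closest to ours concern last-success problems, which for independent trials were solved in \cite{B00,BP,T,MA}. Hsiau and Yang \cite{HY} treated two-state Markov chains. Ferguson \cite{F} allowed general dependence, under the hypothesis that a certain ratio of conditional probabilities decreases along every path. Ano \cite{Ano} recently studied monotone multiple stopping, and showed that clusters of successes rule out a universal analogue, for Markov-dependent trials, of the lower bound known under independence.

Our aim is to find exactly which joint laws can replace independence in Derbazi's theorem. Let $\Sigma_j=\{l\le j:X_l=1\}$. We call $X$ \emph{inhibitory} if
\begin{equation}\label{eq.inh}
\PP\bigl(X_j=1\mid \Sigma_{j-1}=H\cup\{k\}\bigr)\le \PP\bigl(X_j=1\mid \Sigma_{j-1}=H\bigr)
\end{equation}
whenever $H\neq\varnothing$, $\max H<k<j$, and both conditioning events have positive probability. Independent trials satisfy \eqref{eq.inh} with equality. Our main result, Theorem \ref{thm.main}, shows that when $N<\infty$ almost surely (a.s.), $\tau$ is optimal for every quasi-unimodal $f$ with $\E\sup_kf_kX_k<\infty$ \emph{if and only if} $X$ is inhibitory. For inhibitory trials whose conditional success probabilities are below one, Theorem \ref{thm.weak} drops the assumption on $N$: for quasi-unimodal $f$, the rule $\bar\tau$ is optimal whenever the value is finite and attained.

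Recall that a nonnegative matrix is $\TP{r}$ if its minors of order at most $r$ are nonnegative \cite{K}. Condition \eqref{eq.inh} is a $\TP2$ property of the survival function of the next success epoch. It does not force $g$ to be unimodal, so we compare $f-g$ directly at consecutive successes.

The paper is organised as follows. Section 2 collects facts on $\TP2$ orderings and introduces the Markov chain of success histories. Section 3 proves the results above and, for $N<\infty$, a parallel criterion for rewards that depend on the rank of the chosen success from the end. Section 4 verifies both criteria for strongly Rayleigh trials with $N<\infty$. It then extends the lower bounds of Bruss \cite{B03}, Allaart and Islas \cite{AI}, and Matsui and Ano \cite{MA} to these trials and to all unimodal rewards of the rank, under the analogue of the hypothesis that the odds sum to at least one.

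\section{Total positivity of order two}

\begin{define}[Quasi-unimodal sequence]
A real sequence is \emph{unimodal with mode} $\kappa$ if it is nondecreasing up to index $\kappa$ and nonincreasing from $\kappa$ on. It is \emph{quasi-unimodal} if it is unimodal or nondecreasing.
\end{define}

This agrees with the sign-change definition in \cite{D}, since both say that no strict descent is followed by a strict ascent.

\begin{define}[Likelihood ratio order]
For nonzero nonnegative sequences $a,b$ indexed by $\{0,1,\dots\}$, write $a\preceq b$ if $a_sb_r\le a_rb_s$ for all $r<s$, that is, if the matrix with rows $a,b$ is $\TP2$. Random variables are compared through their laws, and polynomials through their coefficients.
\end{define}

The relation is preserved by positive linear combinations in either argument. It is transitive, and for random variables it implies the usual stochastic order \cite[Section 1.C]{SS}. The next lemma is a form of the variation-diminishing property \cite{K}. Throughout, $d_r=w_{r+1}-w_r$ denotes the increments of a sequence $w=(w_r)_{r\ge0}$.

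\begin{lemma}\label{lem.cross}
Let $U\preceq U'$ and let $w$ be bounded and quasi-unimodal.
\begin{enumerate}
\item If $\E d_{U'}>0$, then $\E d_U\ge0$.
\item If $\kappa$ is a mode of $w$, then $\PP(U=\kappa)\,\E d_{U'}\le\PP(U'=\kappa)\,\E d_U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a,b$ be the laws of $U,U'$. If $d_r>0>d_s$, then $r<s$ and so $a_sb_r\le a_rb_s$. Multiplying by $d_r^+d_s^-$ and summing gives $\E d_U^-\,\E d^+_{U'}\le\E d_U^+\,\E d^-_{U'}$, which implies (i). For (ii), sum the inequalities $a_\kappa b_rd_r\le b_\kappa a_rd_r$ over $r$.
\end{proof}

Let $\cP_n$ be the class of laws of sums of $n$ independent Bernoulli variables with parameters in $[0,1]$. These are the laws whose generating function is a real-rooted polynomial of degree at most $n$. By Newton's inequalities, for $U\in\cP_n$ the sequence $\PP(U=r)/\binom nr$ is log-concave without internal zeros. The law of $U$ then has the same property, which says that $U\preceq U+1$. Consequently
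\begin{equation}\label{eq.shift}
U\preceq U+\xi\preceq U+1
\end{equation}
for every Bernoulli variable $\xi$ independent of $U$. The following comparison uses log-concavity relative to a reference law, in the spirit of \cite{W}.

\begin{lemma}\label{lem.bin}
Let $w$ be unimodal with mode $\kappa\in\{1,\dots,n\}$, let $U\in\cP_n$, and let $Z\sim\Bin(n,p)$ with $0<p<1$. If $\PP(U\ge\kappa)=\PP(Z\ge\kappa)$, then $\E w_U\ge\E w_Z$.
\end{lemma}
\begin{proof}
Put $\delta_r=\PP(U=r)-\PP(Z=r)$ for $0\le r\le n$. The ratio $\PP(U=r)/\PP(Z=r)$ is log-concave without internal zeros, so $\{r:\delta_r\ge0\}$ is an interval $[s,t]$. The $\delta_r$ sum to zero over $r<\kappa$ and also over $r\ge\kappa$, whence $s<\kappa\le t$. Therefore
\[
\E w_U-\E w_Z=\sum_{r<\kappa}\delta_r(w_r-w_s)+\sum_{r\ge\kappa}\delta_r(w_r-w_t),
\]
and every term on the right is nonnegative.
\end{proof}

\subsection{The Markov chain embedded in success histories}

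Without independence, the success epochs need not form a Markov chain, so we keep the whole past in the state. Let $M_n$ be the set of the first $n$ success epochs if $n\le N$. Otherwise let $M_n=\partial$, an absorbing state, and put $M_\infty=\partial$. Then $(M_n)_{n\ge1}$ is a Markov chain, and we denote its transition matrix by $P$.

A \emph{history} is a nonempty finite set $H$ with $\mu(H):=\PP(M_{|H|}=H)>0$. A \emph{successor} of $H$ is a history $H'=H\cup\{k\}$ with $k>\max H$. Conditionally on $M_{|H|}=H$, let $T_H$ be the epoch of the next success ($\infty$ if there is none), and let $R_H$ be the number of successes still to come. The \emph{survival kernel} and the \emph{hazard} are
\[
G(H,j)=\PP(T_H\ge j)\quad(1\le j\le\infty),\qquad \lambda(H,j)=\frac{\PP(T_H=j)}{G(H,j)}.
\]
The hazard is defined for finite $j>\max H$ with $G(H,j)>0$. In this notation, \eqref{eq.inh} says that $\lambda(H',j)\le\lambda(H,j)$ for every successor $H'$ of $H$, whenever both sides are defined.

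\begin{lemma}\label{lem.tp}
The sequence $X$ is inhibitory if and only if, for every history $H$ and successor $H'$, the matrix with rows $G(H,\cdot)$, $G(H',\cdot)$ is $\TP2$. In that case $\rho_j=G(H',j)/G(H,j)$ is nondecreasing and at least $1$ on $\{j\le\infty:G(H,j)>0\}$.
\end{lemma}
\begin{proof}
Let $X$ be inhibitory and $k=\max H'$. For $j\le k+1$ we have $G(H',j)=1$, so the claim about $\rho$ holds in this range. If $j>k$, $G(H,j+1)>0$ and $\rho_j\ge1$, then both hazards at $j$ are defined and
\[
\rho_{j+1}=\rho_j\,\frac{1-\lambda(H',j)}{1-\lambda(H,j)}\ge\rho_j .
\]
Induction proves the claim for finite $j$, and a limit proves it for $j=\infty$. Hence $G(H,j)G(H',j')\ge G(H,j')G(H',j)$ for $j<j'$, the case $G(H,j')=0$ being trivial. Conversely, this inequality with $j'=j+1$ gives $\lambda(H',j)\le\lambda(H,j)$.
\end{proof}

\section{Optimality of the myopic strategy}

The state $M_n$ records everything observed up to the $n$th success. We may therefore identify stopping rules with stopping times $\sigma\in\{1,2,\dots,\infty\}$ of $M$. Given a reward $\phi\ge0$ on the states, the rule $\sigma$ earns $\E\phi(M_\sigma)$, and the \emph{value} $V$ is the supremum over all rules. Put $\Delta=\phi-P\phi$, so that $\Delta(\partial)=0$. With time counted in successes, the rules \eqref{eq.myopic} become
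\[
\tau=\min\{n:\Delta(M_n)>0\},\qquad\bar\tau=\min\{n:\Delta(M_n)\ge0\}.
\]

\subsection{The monotone case}

We call the problem \emph{monotone} if, along any sequence of successive histories, a positive value of $\Delta$ is never followed at any later step by a negative one. This is the monotone case of \cite{CRS} with zeros disregarded, and the usual argument applies.

\begin{lemma}\label{lem.mono}
Suppose $\E\sup_n\phi(M_n)<\infty$ and $\phi(M_n)\to\phi(\partial)$ a.s. If the problem is monotone, then $\tau$ is optimal.
\end{lemma}
\begin{proof}
For every rule $\sigma$, the Doob decomposition and optional stopping give
\begin{equation}\label{eq.doob}
\E\phi(M_{\sigma\wedge n})=\E\phi(M_1)-\E\sum_{1\le l<\sigma\wedge n}\Delta(M_l).
\end{equation}
The terms $\Delta(M_l)$ are nonpositive for $l<\tau$ and nonnegative for $l\ge\tau$. Thus $\sigma=\tau$ minimises the sum on almost every path. Let $n\to\infty$ and use dominated convergence.
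\end{proof}

Identity \eqref{eq.doob} also measures the effect of postponing a stop. Let $\phi$ be bounded, let $K_1,\dots,K_t$ be successive histories, and take a rule that stops at $K_1$. Modify it, when $K_1$ is reached, to go on until the chain first leaves $\{K_1,\dots,K_t\}$. The expected reward increases by
\begin{equation}\label{eq.gain}
-\sum_{l=1}^t\mu(K_l)\Delta(K_l).
\end{equation}

\subsection{Quasi-unimodal rewards of the epoch}

In this subsection and the next, $\phi(H)=f_{\max H}$ and $\phi(\partial)=f_\infty=0$. Thus $\Delta(H)=f_{\max H}-\E f_{T_H}$, which may equal $-\infty$.

The next lemma contains the main step. It is related to the preservation of single crossing by $\TP2$ distribution kernels in comparative statics \cite{A}. A lower hazard makes the next success less likely to fall where $f$ is high, and pushes it further into the region where $f$ is low and decreasing.

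\begin{lemma}\label{lem.key}
Let $X$ be inhibitory and let $f\ge0$ be quasi-unimodal. Let $H'=H\cup\{k\}$ be a successor of $H$, and suppose $f$ is not nonincreasing on $[k,\infty)$.
\begin{enumerate}
\item If $\Delta(H)>0$, then $\Delta(H')>0$.
\item If all hazards are less than $1$ and $\Delta(H)\ge0$, then $\Delta(H')\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $f$ has a strict ascent at or after $k$, it is nondecreasing on $[1,k]$. Let $u$ be the first index $j>k$ with $f_j<f_k$, or $\infty$ if there is none. Then $f_j\ge f_k$ for $k<j<u$, while $f_k-f_j$ is nonnegative and nondecreasing on $[u,\infty]$. Define
\[
\alpha=\E[f_{T_H}-f_k;\ k<T_H<u]\in[0,\infty],\qquad \beta=\E[f_k-f_{T_H};\ T_H\ge u]\in[0,f_k],
\]
and define $\alpha',\beta'$ in the same way from $T_{H'}$. With $i=\max H$ we have $f_i\le f_j$ for $i<j\le k$, so
\begin{equation}\label{eq.ab}
\Delta(H)\le\beta-\alpha,\qquad \Delta(H')=\beta'-\alpha'.
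\end{equation}

Suppose first that $G(H,u)>0$, and take $\rho$ from Lemma \ref{lem.tp}. For $k<j<u$,
\[
\PP(T_{H'}=j)=\lambda(H',j)\,\rho_j\,G(H,j)\le\rho_u\,\PP(T_H=j),
\]
so $\alpha'\le\rho_u\alpha$. For $u\le j\le\infty$ we have $G(H',j)\ge\rho_uG(H,j)$. Every nonempty superlevel set of $f_k-f$ on $[u,\infty]$ has the form $[j,\infty]$, so integration over levels gives $\beta'\ge\rho_u\beta$. By \eqref{eq.ab},
\[
\Delta(H')\ge\rho_u\,\Delta(H),
\]
and both assertions follow.

Suppose next that $G(H,u)=0$. Then $\beta=0$ and $\Delta(H)\le-\alpha\le0$, so (i) is vacuous. Under the hypotheses of (ii), $\alpha=0$ and $G(H,j)>0$ for all finite $j$. Hence $\lambda(H,j)=0$ for every $j>k$ with $f_j>f_k$. By \eqref{eq.inh}, $\lambda(H',j)=0$ for these $j$ as well. Thus $\alpha'=0$ and $\Delta(H')=\beta'\ge0$.
\end{proof}

\begin{thm}\label{thm.main}
For Bernoulli trials $X$ with an arbitrary joint law, the following are equivalent:
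\begin{enumerate}
\item $X$ is inhibitory;
\item the problem is monotone for every quasi-unimodal $f\ge0$;
\item $\tau$ is optimal for every unimodal $f\ge0$ with finite support.
\end{enumerate}
If $N<\infty$ a.s., they are also equivalent to:
\begin{enumerate}[start=4]
\item $\tau$ is optimal for every quasi-unimodal $f\ge0$ with $\E\sup_kf_kX_k<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (i) and follow a sequence of successive histories. By Lemma \ref{lem.key}(i), once $\Delta$ is positive it stays positive until an epoch $k$ is reached such that $f$ is nonincreasing on $[k,\infty)$. From then on $\Delta\ge0$, because no later reward exceeds the current one. This proves (ii). Lemma \ref{lem.mono} shows that (ii) implies (iii), and also (iv) when $N<\infty$ a.s. Clearly (iv) implies (iii).

It remains to show that (iii) fails when (i) does. Choose a history $H$, a successor $H'$ and $j>\max H'$ such that $\lambda:=\lambda(H,j)<\lambda':=\lambda(H',j)$. For $c>0$ consider the unimodal reward
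\[
f_l=\begin{cases}1,&\max H\le l<j,\\ c,&l=j,\\ 0,&\text{otherwise}.\end{cases}
\]
Then
\[
\Delta(H)=G(H,j)(1-c\lambda),\qquad\Delta(H')=G(H',j)(1-c\lambda'),
\]
and both survival probabilities are positive. Take $c<1/\lambda$ close to $1/\lambda$, or take $c$ large if $\lambda=0$. This gives
\[
\Delta(H)>0,\qquad \mu(H)\Delta(H)+\mu(H')\Delta(H')<0 .
\]
The rule $\tau$ passes all histories preceding $H$, where the reward is zero, and stops at $H$. By \eqref{eq.gain}, passing $H$ and $H'$ is strictly better.
\end{proof}

\subsection{Ties and infinitely many successes}

If $f\equiv1$ and $N=\infty$, then $\tau$ never stops. If all trials are sure successes and $f=(1,1,2,0,0,\dots)$, then $\bar\tau$ stops too early. Excluding hazards equal to one removes the second difficulty, and $\bar\tau$ then needs no assumption on $N$.

\begin{thm}\label{thm.weak}
Let $X$ be inhibitory with all hazards less than $1$, and let $f\ge0$ be quasi-unimodal. Then the set $\{\Delta\ge0\}$ is absorbing for $M$. If $V$ is finite and attained by some rule, then $\bar\tau$ is optimal. In particular, $\bar\tau$ is optimal in each of the following cases:
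\begin{enumerate}
\item $f$ is unimodal;
\item $N<\infty$ a.s.\ and $\E\sup_kf_kX_k<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Delta(H)\ge0$ and let $H'=H\cup\{k\}$ be a successor. Then $\Delta(H')\ge0$, trivially if $f$ is nonincreasing on $[k,\infty)$ and by Lemma \ref{lem.key}(ii) otherwise. So the set is absorbing.

Let $\sigma$ attain $V<\infty$. It cannot stop at a history with $\Delta<0$, since one more step would raise its reward. Hence $\sigma\ge\bar\tau$ a.s. From time $\bar\tau$ on, $\phi(M_n)$ is a nonnegative supermartingale, and $\phi(M_\infty)=0$. Optional stopping gives $\E\phi(M_\sigma)\le\E\phi(M_{\bar\tau})$.

In case (i), $f$ is bounded, and nothing is lost by stopping no later than the first success at or after a mode. There are finitely many such rules, so $V$ is attained. In case (ii), $V$ is finite, and it is attained by Theorem \ref{thm.main}.
\end{proof}

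\begin{rem}\leavevmode
\begin{enumerate}
\item The theorem of \cite{D} quoted in the introduction is the case of Theorem \ref{thm.weak}(ii) in which the trials are independent and $f$ is bounded.

\item Condition \eqref{eq.inh} is necessary for $\bar\tau$ too. For the reward built in the proof of Theorem \ref{thm.main}, $\bar\tau$ either stops at $H$ or stops on the way to $H$ with reward zero. Neither is optimal.

\item Suppose the gaps between successes are independent and identically distributed, with hazard $h_t\in(0,1)$ at length $t$. Then $\lambda(H,j)=h_{j-\max H}$, and $X$ is inhibitory exactly when $h$ is nondecreasing. A two-state Markov chain is inhibitory if $\PP(X_j=1\mid X_{j-1}=1)\le\PP(X_j=1\mid X_{j-1}=0)$ for all $j$. This is the condition under which \cite{HY} obtains a threshold rule for the last success.

\item In the renewal model take $h=(\frac14,\frac14,\frac34,\frac34,\dots)$, and let $f$ be the indicator of $\{4\}$. At successes in epochs $1,2,3$ the continuation rewards are $\frac{27}{64},\frac{12}{64},\frac{16}{64}$. So the transition matrix of the success epochs does not preserve quasi-unimodality, although $\bar\tau$ is optimal for every unimodal reward.
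\end{enumerate}
\end{rem}

\subsection{Quasi-unimodal rewards of the rank}\label{sec.rank}

Assume $N<\infty$ a.s., and let $w=(w_r)_{r\ge0}$ be bounded and nonnegative. The player now receives $w_r$ for stopping on the $r$th last success, and $w_0$ for not stopping. Then $\phi(H)=\E w_{R_H+1}$, $\phi(\partial)=w_0$ and $P\phi(H)=\E w_{R_H}$, so that
\begin{equation}\label{eq.rank}
\Delta(H)=\E d_{R_H}.
\end{equation}
For dependent trials, $\phi(H)$ is not in general a function of $\max H$, and a separate criterion is needed. The sufficiency part below extends Ferguson's monotone ratio condition \cite{F} to general $w$.

\begin{thm}\label{thm.rank}
Suppose $N<\infty$ a.s. The rule $\tau$ is optimal for every bounded nonnegative quasi-unimodal sequence $(w_r)_{r\ge0}$ if and only if $R_{H'}\preceq R_H$ for every history $H$ and every successor $H'$ of $H$.
\end{thm}
\begin{proof}
If the condition holds, then transitivity, \eqref{eq.rank} and Lemma \ref{lem.cross}(i) show that the problem is monotone. Lemma \ref{lem.mono} applies.

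If it fails, choose a violating pair $H,H'$ with $|H|$ minimal. Write $\pi_K$ for the law of $R_K$. There are $r<s$ with $\pi_{H'}(s)\pi_H(r)>\pi_{H'}(r)\pi_H(s)$, and in particular $\pi_H(r)>0$. Put $c=\pi_H(s)/\pi_H(r)$. For $\varepsilon\ge0$ define a nonnegative unimodal $w$ by $w_0=1$, $d_r=c+\varepsilon$ and $d_s=-1$, with all other increments zero. The corresponding function \eqref{eq.rank} is
\[
\Delta_\varepsilon(K)=(c+\varepsilon)\pi_K(r)-\pi_K(s)\le\Delta_0(K)+\varepsilon .
\]
We have $\Delta_0(H')<0$. If $K$ equals or precedes $H$, then $R_H\preceq R_K$ by minimality, so $\Delta_0(K)\le0$. For $\varepsilon>0$ we have $\Delta_\varepsilon(H)>0$, so $\tau$ stops at one such $K$. Apply \eqref{eq.gain} to the successive histories from $K$ to $H'$. The gain is at least $-\mu(H')\Delta_0(H')-(|H|+1)\varepsilon$, which is positive for small $\varepsilon$.
\end{proof}

\section{Applications}

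A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. The sequence $X$ is \emph{strongly Rayleigh} if
\[
F_n(z_1,\dots,z_n)=\E\prod_{k\le n}z_k^{X_k}
\]
is stable for every $n$. The class was introduced by Borcea, Br\"and\'en and Liggett \cite{BBL}. It contains independent trials and all determinantal sequences whose kernel is a Hermitian positive contraction, such as the edge indicators of a uniform spanning tree. The order of observation is immaterial.

We use the following standard facts \cite{BBL}. A stable polynomial remains stable, or becomes zero, when it is differentiated, when a variable is set to a real constant or multiplied by a positive one, and when variables are identified. A real stable polynomial in one variable is real-rooted. Hence the strongly Rayleigh property survives discarding trials and conditioning on finitely many outcomes, and a sum of $n$ strongly Rayleigh trials lies in $\cP_n$.

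The next lemma is a consequence of classical interlacing theory. We include a proof.

\begin{lemma}\label{lem.sr}
Let $X_1,\dots,X_n$ be strongly Rayleigh with sum $U$, and suppose $0<\PP(X_1=1)<1$. For $e\in\{0,1\}$, let $U^e$ have the law of $X_2+\dots+X_n$ given $X_1=e$. Then
\[
U^1\preceq U^0\preceq U\preceq U^1+1,
\]
and every mixture of the laws of $U^0$ and $U$ lies in $\cP_n$.
\end{lemma}
\begin{proof}
Write $F_n(y,z,\dots,z)=A(z)+yB(z)$. The polynomials $A$ and $B$ are real-rooted and proportional to the generating functions of $U^0$ and $U^1$. The generating function of $U$ is $A+zB$. That of a mixture is proportional to $A+szB=F_n(sz,z,\dots,z)$ for some $s\in[0,1]$, and so is real-rooted.

For $\operatorname{Im}z>0$, stability keeps $-A(z)/B(z)$ out of the open upper half-plane. Hence $\operatorname{Im}(B/A)\le0$ there. A real rational function with this property has the form
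\[
\frac{B(z)}{A(z)}=\beta-\alpha z+\sum_i\frac{c_i}{z+x_i},\qquad \alpha\ge0,\quad c_i>0.
\]
Here the $-x_i$ are zeros of $A$, so $x_i\ge0$. Since $B/A>0$ on $(0,\infty)$, we get $\alpha=0$ and $\beta\ge0$. Thus $B=\beta A+\sum_ic_iA_i$ with $A_i=A/(z+x_i)$. By \eqref{eq.shift}, $A_i\preceq A\preceq zA_i$ and $A\preceq zA$. Taking linear combinations gives $B\preceq A\preceq zB$, and then $A\preceq A+zB\preceq zB$.
\end{proof}

\begin{thm}\label{thm.sr}
Every strongly Rayleigh sequence is inhibitory. If in addition $N<\infty$ a.s., then $R_{H'}\preceq R_H$ for every history $H$ and successor $H'$. In that case $\tau$ is optimal for every bounded nonnegative quasi-unimodal reward of the epoch, and for every such reward of the rank.
\end{thm}
\begin{proof}
Let $H'=H\cup\{k\}$, and suppose both hazards at $j>k$ are defined. Condition on $X_l=\mathbf 1\{l\in H\}$ for all $l<j$ with $l\ne k$. The pair $(X_k,X_j)$ is then strongly Rayleigh, and $X_k$ is nondegenerate. For this pair, the relation $U^1\preceq U^0$ is \eqref{eq.inh}.

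Next fix $n>k$. Starting from $H$, reveal the trials $\max H+1,\dots,k$ one at a time, with the outcomes prescribed by $H'$. Consider the conditional law of the number of successes among the unrevealed trials up to $n$. Each step makes this law smaller in the order $\preceq$, or leaves it unchanged. This follows from Lemma \ref{lem.sr} for a nondegenerate trial and from \eqref{eq.shift} for a sure success, and it is trivial for a sure failure. Using transitivity and letting $n\to\infty$ gives $R_{H'}\preceq R_H$. The last assertion follows from Theorems \ref{thm.main} and \ref{thm.rank}.
\end{proof}

\subsection{Sharp lower bounds on the value}

Let $V$ be the value of the problem in Section \ref{sec.rank}, where $w\ge0$ is now unimodal with mode $\kappa\ge1$. Stopping at the first success shows that $V\ge\E w_N$. Matsui and Ano \cite{MA} used Newton's inequalities to bound $V$ for independent trials when $w$ is the indicator of an interval. With dependent trials the optimal rule need not be a fixed threshold, so we combine these inequalities with backward induction.

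\begin{prop}\label{prop.ind}
Consider $n$ strongly Rayleigh trials, and let $Z\sim\Bin(\nu,p)$ with $\nu\ge\max(n,\kappa)$ and $0<p<1$. If $\PP(N\ge\kappa)\ge\PP(Z\ge\kappa)$, then $V\ge\E w_Z$.
\end{prop}
\begin{proof}
Put $c=\PP(Z\ge\kappa)>0$ and $b=\E w_Z$. If all mixtures of the laws of $U$ and $U'$ lie in $\cP_\nu$, then
\begin{equation}\label{eq.mix}
\PP(U\ge\kappa)<c\le\PP(U'\ge\kappa)\quad\Longrightarrow\quad\max(\E w_U,\E w_{U'})\ge b.
\end{equation}
Indeed, one of the mixtures gives mass exactly $c$ to $[\kappa,\infty)$, and Lemma \ref{lem.bin} applies to it.

We argue by induction on $n$ with $Z$ fixed. The case $n=0$ is vacuous. Given $X_1=e$, let $U^e$ be the number of successes in the remaining trials and $V^e\ge\E w_{U^e}$ the value for those trials. With terms of probability zero omitted,
\begin{equation}\label{eq.dp}
V=\PP(X_1=0)\,V^0+\PP(X_1=1)\max\bigl(\E w_{U^1+1},V^1\bigr).
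\end{equation}

Suppose $\PP(X_1=1)>0$. We have $N\preceq U^1+1$, by Lemma \ref{lem.sr} or because $X_1=1$ a.s. Hence $\PP(U^1+1\ge\kappa)\ge c$. If $\PP(U^1\ge\kappa)\ge c$, then $V^1\ge b$ by induction. Otherwise \eqref{eq.mix} applies to $U^1\in\cP_{n-1}$ and $U^1+1$, whose mixtures arise by adding an independent Bernoulli variable to $U^1$. In both cases the maximum in \eqref{eq.dp} is at least $b$.

Suppose $\PP(X_1=0)>0$. If $\PP(U^0\ge\kappa)\ge c$, then $V^0\ge b$ by induction. Otherwise $X_1$ is nondegenerate, and by Lemma \ref{lem.sr} we may apply \eqref{eq.mix} to $U^0$ and $N$. This gives $V^0\ge b$ or $V\ge\E w_N\ge b$. In view of \eqref{eq.dp}, $V\ge b$ in every case.
\end{proof}

The hypothesis of the next theorem says that $\kappa$ successes are possible, and that $\tau$ would decline an extra success placed before the first trial. Some such hypothesis is needed, because $V$ is close to $w_0$ when successes are rare. For the last success in independent trials, it says that the odds sum to at least one.

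\begin{thm}\label{thm.bound}
Let $X$ be strongly Rayleigh with $N<\infty$ a.s., and let $w\ge0$ be unimodal with mode $\kappa\ge1$. Suppose
\begin{equation}\label{eq.enough}
\PP(N\ge\kappa)>0\qquad\text{and}\qquad\E w_{N+1}\le\E w_N .
\end{equation}
Then
\[
V\ge b_\infty:=\sup_{\theta>0}\ e^{-\theta}\sum_{r\ge0}w_r\frac{\theta^r}{r!}.
\]
If there are only $n$ trials, then
\[
V\ge b_n:=\max_{0\le p\le1}\ \sum_{r=0}^{n+1}w_r\binom{n+1}{r}p^r(1-p)^{n+1-r}.
\]
For every such $w$ and every $n\ge\kappa$, some $n$ independent identically distributed trials satisfy \eqref{eq.enough} and have $V=b_n$. Moreover $b_n\to b_\infty$, so neither bound can be improved.
\end{thm}
\begin{proof}
\emph{Finitely many trials.} Consider $n$ strongly Rayleigh trials, assuming for now only that $\PP(N\ge\kappa)>0$. Let $Z\sim\Bin(n+1,p)$ with $0<p<1$. If $\PP(N\ge\kappa)\ge\PP(Z\ge\kappa)$, then $V\ge\E w_Z$ by Proposition \ref{prop.ind}. Otherwise $0<\PP(N\ge\kappa)<1$. The support of $N$ is an interval, so $\PP(N=\kappa)>0$. We claim that in this case
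\begin{equation}\label{eq.robust}
V\ge\E w_N\ge\E w_Z-\frac{\kappa\,(\E d_N)^+}{\PP(N=\kappa)}.
\end{equation}

Represent the law of $N$ as that of $\xi_0+\xi_1+\dots+\xi_n$, with independent Bernoulli terms and $\xi_0=0$. Raise the parameters of $\xi_0,\dots,\xi_{\kappa-1}$ continuously to $1$, one after another. The sum $U$ stays in $\cP_{n+1}$, and at the end $U\ge\kappa$ surely. At some moment, therefore, $\PP(U\ge\kappa)=\PP(Z\ge\kappa)$, and then $\E w_U\ge\E w_Z$ by Lemma \ref{lem.bin}. While the parameter of $\xi_i$ is being raised, the derivative of $\E w_U$ in that parameter is $\E d_{S_i}$, where
\[
S_i=i+\xi_{i+1}+\dots+\xi_n .
\]
Here $S_0$ has the law of $N$, and $S_0\preceq S_1\preceq\cdots$ by \eqref{eq.shift}. Lemma \ref{lem.cross}(ii) gives $\E d_{S_i}\le(\E d_N)^+/\PP(N=\kappa)$. The parameters move by at most $\kappa$ in total, which proves \eqref{eq.robust}. Under \eqref{eq.enough} the error term vanishes, and $V\ge b_n$ follows by continuity in $p$.

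\emph{Infinitely many trials.} Fix $\theta>0$. Let $N_n$ and $V_n$ be the number of successes and the value for the first $n$ trials. Then $V\ge V_n-w_\kappa\PP(N\ne N_n)$, and $\PP(N\ne N_n)\to0$. For large $n$ we have $\PP(N_n\ge\kappa)>0$, and we compare $N_n$ with $Z_n\sim\Bin(n+1,\theta/(n+1))$. This converges in law to a Poisson variable $Z$ of mean $\theta$.

If $\PP(N_n\ge\kappa)\ge\PP(Z_n\ge\kappa)$ for infinitely many $n$, Proposition \ref{prop.ind} gives $V\ge\E w_Z$. Otherwise $0<\PP(N\ge\kappa)\le\PP(Z\ge\kappa)<1$. The relation $N_n\preceq N_n+1$ passes to the limit and forces the support of $N$ to be an interval. Thus $\PP(N_n=\kappa)\to\PP(N=\kappa)>0$, while $(\E d_{N_n})^+\to0$ by \eqref{eq.enough}. Letting $n\to\infty$ in \eqref{eq.robust} again gives $V\ge\E w_Z$. Hence $V\ge b_\infty$.

\emph{Sharpness.} Let $n\ge\kappa$. If $w_0=w_\kappa$ or $w_{n+1}=w_\kappa$, then $b_n=\max w$, and $n$ sure successes satisfy \eqref{eq.enough} and attain this value. Otherwise the first nonzero term among $d_0,\dots,d_n$ is positive and the last is negative. Since
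\[
\frac{\mathrm d}{\mathrm dp}\,\E w_{\Bin(n+1,p)}=(n+1)\,\E d_{\Bin(n,p)},
\]
the maximum defining $b_n$ is attained at some $p\in(0,1)$, and there $\E d_{\Bin(n,p)}=0$. Take $n$ independent trials with this success probability. They satisfy \eqref{eq.enough}. At a success in epoch $k$ we have $\Delta=\E d_{\Bin(n-k,p)}\ge0$, by Lemma \ref{lem.cross}(ii) with $U'=N$. By \eqref{eq.doob}, stopping at the first success is optimal, so
\[
V=\E w_{\Bin(n,p)}=\E w_{\Bin(n+1,p)}-p\,\E d_{\Bin(n,p)}=b_n .
\]
In particular $b_n\ge b_\infty$. Finally, let $p_n$ be a maximiser for $b_n$, and take any subsequence along which $np_n\to\theta\in[0,\infty]$. If $\theta<\infty$, then $b_n$ tends to the mean of $w$ under the Poisson law with mean $\theta$. If $\theta=\infty$, it tends to $\lim_rw_r$, which is the limit of these means as $\theta\to\infty$. Neither limit exceeds $b_\infty$, so $b_n\to b_\infty$.
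\end{proof}

\subsection{Selecting one of the $\ell$th to $m$th last successes}

Fix $1\le\ell\le m$, and let $w$ be the indicator of $\{\ell,\dots,m\}$. For independent trials, the optimal rule is found in \cite{MA} for a finite horizon and in \cite{D} for an infinite one, and the bound below is due to \cite{MA}.

\begin{cor}\label{cor.lm}
Let $X$ be strongly Rayleigh with $N<\infty$ a.s. The probability of selecting one of the $\ell$th to $m$th last successes is maximised by stopping at the first history $H$ with
\[
\PP(R_H=m)<\PP(R_H=\ell-1).
\]
If $\PP(N\ge\ell)>0$ and $\PP(N=m)\ge\PP(N=\ell-1)$, this rule wins with probability at least
\[
e^{-\theta}\sum_{r=\ell}^m\frac{\theta^r}{r!},\qquad\text{where }\theta=\Bigl(\frac{m!}{(\ell-1)!}\Bigr)^{1/(m-\ell+1)}.
\]
\end{cor}
\begin{proof}
The only nonzero increments of $w$ are $d_{\ell-1}=1$ and $d_m=-1$. Apply \eqref{eq.rank}, Theorem \ref{thm.sr}, and Theorem \ref{thm.bound} with $\kappa=\ell$.
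\end{proof}

The rule is explicit for determinantal trials. Let $L$ be a positive semidefinite $n\times n$ matrix, and let the set of successes equal $S$ with probability $\det L_{SS}/\det(I+L)$. These trials are determinantal with kernel $L(I+L)^{-1}$, hence strongly Rayleigh. For a history $H$ the block $L_{HH}$ is invertible. Put $J=\{\max H+1,\dots,n\}$ and
\[
L^H=L_{JJ}-L_{JH}L_{HH}^{-1}L_{HJ}.
\]
By Schur's determinant formula, $\PP(R_H=r)$ is proportional to $e_r(L^H)$, the $r$th elementary symmetric function of the eigenvalues of $L^H$. It is therefore optimal to stop as soon as $e_m(L^H)<e_{\ell-1}(L^H)$. For the last success the rule is to stop as soon as
\[
\operatorname{tr}L^H<1 .
\]
If $\operatorname{tr}L\ge1$, Theorem \ref{thm.bound} shows that it wins with probability at least $(n/(n+1))^n>1/e$. When $L$ is the diagonal matrix of the odds, we recover the odds theorem \cite{B00} and the bounds of \cite{B03,AI}.

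\begin{rem}
The interval $\{\ell,\dots,m\}$ cannot be replaced by an arbitrary set of ranks, even for independent trials, so the closing remark of \cite{D} on such sets needs a restriction. Take three independent trials with success probability $3/4$, and let $w$ be the indicator of $\{1,3\}$. After a success in the first trial, stopping wins with probability $10/16$, and stopping at the next success wins with probability $6/16$. The myopic rule therefore stops, but waiting for the third trial wins with probability $12/16$.
\end{rem}

\end{document}
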